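# Difference-in-Differences Under Limited Network Knowledge: A Root-n Threshold on Sparse Random Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies when difference-in-differences (DID) can adjust for an entire network at the root-$n$ rate. The network is a sparse block model with $q$ observed types. Each unit knows its own neighborhood, privately learns each remaining link with probability $\theta$, and chooses treatment by an arbitrary anonymous rule. Outcome trends are bounded and may depend on the whole network in any way. Shocks and spillovers act locally, and overlap holds. Let $1/\alpha$ be the growth rate of the number of unlabeled trees with $q$ types; for $q=1$, $\alpha\approx0.338$ is Otter's constant. For $\theta<\alpha$ we construct a root-$n$ estimator of direct and spillover effects. When its variance is nondegenerate, it is asymptotically normal and yields conservative confidence intervals. No smoothness, decay of influence or first-stage rate is assumed. For $\alpha<\theta<1$ it attains the error exponent $\log\theta/(2\log\alpha)<1/2$, which is minimax optimal in the limit of large constant degree. In that range, and for large degree, root-$n$ estimation is impossible even if influence decays faster than exponentially with distance.

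## 1 Introduction

Difference-in-differences compares the outcome trends of treated and untreated units. On a network, both adoption and trends can depend on a unit's position, so a credible comparison must hold position fixed. Xiao and Sun (2025), building on Leung and Loupos (2024), therefore impose parallel trends conditional on the whole covariate matrix $\boldsymbol X$ and the whole adjacency matrix $\boldsymbol A$. The difficulty is that only one network is observed, and few of its units share a position.

Existing theory assumes that a graph neural network (GNN) learns the nuisance functions fast enough. Approximate neighborhood interference (Leung 2022) motivates this assumption by confining attention to a neighborhood of growing radius. A function of such a neighborhood is still of very high dimension. This leaves open what must be true of behavior for the adjustment to be feasible at the root-$n$ rate.

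In this paper we restrict what units know and leave unrestricted how they use it. Each unit knows the network within a fixed radius and has independent private signals, of quality $\theta$, about the other links. All units follow a common rule that ignores names. This covers every symmetric equilibrium of every anonymous Bayesian game with this information structure, whatever the strength or range of the interactions. We assume a sparse block model with finitely many observed types, locally acting shocks and spillovers, bounded trends and overlap.

Our main contribution is a threshold for this model. Let $1/\alpha$ be the growth rate of the number of unlabeled typed trees, and put
$$\gamma=\frac{\log\theta}{2\log\alpha}.$$

* If $\theta<\alpha$, an estimator built from subgraph counts is root-$n$ consistent at every constant degree. It supports normal inference when its variance is nondegenerate (Theorems 1 and 2). Trends may depend arbitrarily on $(\boldsymbol X,\boldsymbol A)$.
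* If $\alpha<\theta<1$, the same estimator has error $O_p(n^{-\gamma+\delta})$ for every $\delta>0$. No estimator attains $n^{-\gamma-\delta}$ once the mean degree exceeds a constant depending on $\delta$ (Theorem 3(a)).
* If $\alpha<\theta<1$ and the degree is large, root-$n$ estimation remains impossible when both treatment and outcomes have super-exponentially decaying influence (Theorem 3(b)).

The threshold has a simple source. Patterns with more than $k$ links can move the propensity score by only about $\theta^{k/2}$. Anonymity leaves about $\alpha^{-k}$ smaller patterns, and $n$ units can fit about $n$ of them. The remaining bias is $n^{-\gamma}$.

DID under local interference is studied by Xu (2023) and Sato and Sugasawa (2026). Leung and Loupos (2024), Xiao and Sun (2025) and Zhang, Fu and Wang (2026) adjust for the whole network under assumed first-stage rates. Wang, Gu and Otsu (2024) derive GNN rates under regularity conditions on the target function, and Cao and Leung (2025) replace cross-fitting by a stability condition. Those frameworks allow networks and forms of dependence that ours does not. To our knowledge, no earlier result gives root-$n$ inference for an unrestricted selection rule on the whole network, or the boundary at which it fails.

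Several ingredients come from elsewhere. Otter's constant appears as a threshold for detecting correlation between graphs in Mao et al. (2024), Ganassali, Massoulié and Semerjian (2024) and Ding, Du and Li (2023). Our lower bound uses a typed version of the tree polynomials of Ganassali et al. The approximation step is the standard noise-operator argument (O'Donnell 2014). The undersmoothed bias correction follows the ideas of Newey and Robins (2018), and the mixture arguments follow Wang et al. (2008) and Robins et al. (2009).

Section 2 sets up the model. Section 3 treats identification and approximates the propensity score. Section 4 defines the estimator, Section 5 gives the asymptotic theory, and Section 6 concludes. Proofs and spillover effects are in the appendices.

## 2 Problem Setup

Units $i\in\{1,\dots,n\}$ have types $X_i\in\{1,\dots,q\}$ and are linked by an undirected network $\boldsymbol A$. Let $\mathcal N(i,s)$ be the set of units within distance $s$ of $i$, and let $n(i,s)$ be its size. The *$s$-view* of $i$ is the graph rooted at $i$ formed by all links with an endpoint in $\mathcal N(i,s-1)$.

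There are two periods, and treatment $D_i\in\{0,1\}$ occurs in the second. Fix $K\ge0$ and write $\mathcal N_i=\mathcal N(i,K)$. The exposure is $T_i=(D_i,G_i)$, where $G_i$ is a known function of $\boldsymbol A$ and of the treatments in $\mathcal N_i\setminus\{i\}$. Outcomes are
$$Y_{i1}=h_{i1}(\boldsymbol X,\boldsymbol A,\boldsymbol\varepsilon_{\mathcal N_i}),\qquad Y_{i2}(t)=h_{i2}(t,\boldsymbol X,\boldsymbol A,\boldsymbol\varepsilon_{\mathcal N_i}),\qquad \Delta Y_i=Y_{i2}(T_i)-Y_{i1}.\tag{1}$$
The functions $h_{i1},h_{i2}$ are unknown and may differ across units. Equation (1) builds in no anticipation and a correctly specified exposure mapping.

Fix $R\ge1$. Unit $i$ sees $\boldsymbol X$, its $R$-view, a signal $S_{ie}$ about each pair $e$, and a private shock $\nu_i$. It chooses
$$D_i=l\big(i,\boldsymbol X,\ R\text{-view of }i,\ (S_{ie})_e,\ \nu_i\big).\tag{2}$$
The researcher observes $\boldsymbol X$, $\boldsymbol A$, treatments and outcomes, but not the signals.

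### 2.1 Motivation

Incomplete knowledge of the network is a standard premise in network games (Galeotti et al. 2010). Surveys find that people know little about links far from themselves (Breza, Chandrasekhar and Tahbaz-Salehi 2018).

**Example 1.** Let $S_{ie}=A_e\mathbf 1\{u_{ie}\le\theta\}$ with independent uniform $u_{ie}$. Each unit then hears of each link with probability $\theta$. At high degree the links it knows form a giant component, and its choice may depend on all of that component.

**Example 2.** A unit explores outward, and it finds a link at step $s$ when $u_{ie}\le\theta_s$. Its knowledge is a function of its $R$-view, the $u_{ie}$, and the signals of Example 1 with $\theta=\sup_{s\ge R}\theta_s$. If $\theta_s\to0$, then $\theta<\alpha$ for some finite $R$.

### 2.2 Causal estimands of interest

Let $\mathcal M_n$ be a subpopulation of size $m_n$, determined by $(\boldsymbol X,\boldsymbol A)$. We require $n(i,K)\le\log n$ on $\mathcal M_n$. With probability tending to one ("whp"), this excludes nobody. Following Xiao and Sun (2025), the direct effect on the treated is
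$$\tau=\tau^{DATT}(g)=\frac1{m_n}\sum_{i\in\mathcal M_n}\mathbb E\big[Y_{i2}(1,g)-Y_{i2}(0,g)\mid T_i=(1,g),\boldsymbol X,\boldsymbol A\big].$$
Put $t_1=(1,g)$ and $t_0=(0,g)$. For $d\in\{0,1\}$ define
$$\pi_i=\mathbb P(D_i=1\mid\boldsymbol X,\boldsymbol A),\quad p_d(i)=\mathbb P(T_i=t_d\mid \boldsymbol X,\boldsymbol A),\quad\mu_d(i)=\mathbb E[\Delta Y_i\mid T_i=t_d,\boldsymbol X,\boldsymbol A].$$

## 3 Identification of DATT

The constants $q,K,R,\lambda,\theta,c_0$ are fixed. Everything else may change with $n$.

**Assumption 1 (Sparse Network).** Given $\boldsymbol X$, links are independent, with $\mathbb P(A_{jl}=1\mid\boldsymbol X)=B_n(X_j,X_l)/n$. The function $B_n$ is unknown and $0\le B_n\le\lambda$, where $\lambda\ge1$.

**Assumption 2 (Limited Network Knowledge).**

(a) Given $(\boldsymbol X,\boldsymbol A)$, the vectors $O_i=((S_{ie})_e,\nu_i,\varepsilon_i)$ are independent across $i$.

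(b) Given $(\boldsymbol X,\boldsymbol A)$, the variables $\nu_i$ and $(S_{ie})_e$ are mutually independent. The law of $\nu_i$ depends only on $X_i$. The law of $S_{ie}$ depends only on $A_e$ and the types at the ends of $e$.

(c) For some $\theta\in(0,1)$, $\operatorname{Var}(\mathbb E[A_e\mid S_{ie},\boldsymbol X]\mid \boldsymbol X)\le\theta\operatorname{Var}(A_e\mid\boldsymbol X)$.

(d) The rule $l$ is measurable and anonymous: relabeling the units in all its arguments leaves it unchanged.

Both examples satisfy (c). Signals with false links are also allowed. The shock $\varepsilon_i$ may depend on $\nu_i$, which permits selection on fixed effects.

**Assumption 3 (Network Conditional Parallel Trends).** For $i\in\mathcal M_n$, $\mathbb E[Y_{i2}(0,g)-Y_{i1}\mid T_i=t,\boldsymbol X,\boldsymbol A]$ is the same at $t=t_1$ and $t=t_0$.

**Assumption 4 (Moments and Overlap).** $|\Delta Y_i|\le1$. For some $c_0\in(0,1/2)$, $p_d(i)\ge c_0$ for all $i\in\mathcal M_n$ and $d\in\{0,1\}$, and $m_n\ge c_0n$ whp.

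**Proposition 1.** *Under Assumptions 3 and 4, $\tau=m_n^{-1}\sum_{i\in\mathcal M_n}\tau_i$, where $\tau_i=\mu_1(i)-\mu_0(i)$.*

This is the usual DID identity. It does not yet give an estimator, since each $\mu_d(i)$ is a separate unknown.

### 3.1 The propensity score under limited knowledge

A *$k$-extension* of $i$ is a connected subgraph of $\boldsymbol A$ that consists of the $R$-view of $i$ and at most $k$ further links. Its *pattern* is its isomorphism class as a typed graph rooted at $i$. Let $C_H(i)$ count the extensions of $i$ with pattern $H$. Let $V_k\subset\mathbb R^n$ be the span of the vectors $C_H$ over all patterns of $k$-extensions. These spaces are nested and observed.

Let $Q_h$ be the number of non-isomorphic rooted trees with $h$ links and vertex types in $\{1,\dots,q\}$. Define $1/\alpha=\limsup_h Q_h^{1/h}$. For $q=1$, $\alpha=0.3383\ldots$ (Otter 1948). In general $0<\alpha<1/e$.

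**Proposition 2.** *Suppose Assumptions 1 and 2 hold.*

*(a) For every $k$, $\mathbb E\operatorname{dist}(\boldsymbol\pi,V_k)^2\le n\theta^{k+1}$, where the distance is Euclidean.*

*(b) For every $\delta>0$, whp $\dim V_k\le n^\delta\alpha^{-k}$ for all $k\le\log n$.*

The error decays in the number of links in a pattern. This is much stronger than decay in its radius.

## 4 Estimation

Set $\eta=\exp(-\sqrt{\log n})$. Let $k_0$ and $k_1$ be the largest $k\le\log n$ with $\dim V_k\le\eta^2\sqrt n$ and $\dim V_k\le\eta^2n$, respectively. They exist whp; otherwise set the estimator to zero. The procedure uses $K$, $R$ and $c_0$. It does not use $\theta$, $B_n$ or the signal law.

### 4.1 Subgraph estimator for nuisance functions

*Pilot.* Place each unit in a set $F_0$ independently with probability $\eta$, and let $F=\bigcup_{j\in F_0}\mathcal N_j$. Project the vector $(D_j\mathbf 1\{j\in F_0\}/\eta)_j$ on $V_{k_0}$ and clip its entries to $[0,1]$. Call the result $\tilde{\boldsymbol\pi}$.

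Let $\tilde\mu_d(i)\in[-1,1]$ be any predictions computed from $\boldsymbol X$, $\boldsymbol A$ and $(T_j,\Delta Y_j)_{j\in F_0}$. They may come from a GNN, or they may be zero.

*Leave-neighborhood-out regression.* We use Lemma 1 of Cohen et al. (2015). For any matrix with $v$ columns, it gives row weights in $[0,1]$, at most $v/\eta$ of them different from one, that make every leverage at most $\eta$.

For $k_0\le k\le k_1$, apply it to a basis of $V_k$ with the rows in $F$ removed. Let $w^k$ be the weights, extended by zero on $F$. Let $P^k$ be the orthogonal projection on $\{w^k\circ v:v\in V_k\}$, where $\circ$ is the entrywise product. Its diagonal entries are at most $\eta$.

Let $k(i)$ be the largest $k\in[k_0,k_1]$ with $w^k=1$ on $\mathcal N_i$. With $P=P^{k(i)}$ and $w=w^{k(i)}$, set
$$\hat\pi^{(i)}=\boldsymbol D_{\mathcal N_i}-(I-P_{\mathcal N_i\mathcal N_i})^{-1}\big[(I-P)(w\circ\boldsymbol D)\big]_{\mathcal N_i}.\tag{3}$$
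This is the weighted least-squares prediction for $\mathcal N_i$ from the other units. If $k(i)$ does not exist, set $\hat\pi^{(i)}=\tilde{\boldsymbol\pi}_{\mathcal N_i}$.

### 4.2 Subgraph DR-DID estimator

Treatments are independent given $(\boldsymbol X,\boldsymbol A)$. Hence $p_d(i)=p_d(i;\boldsymbol\pi)$ for a known multilinear function of $\boldsymbol\pi_{\mathcal N_i}$. Define
$$\tilde p_d(i)=\max\{p_d(i;\tilde{\boldsymbol\pi}),c_0\},\qquad \hat p_d(i)=p_d(i;\tilde{\boldsymbol\pi})+\nabla p_d(i;\tilde{\boldsymbol\pi})'(\hat\pi^{(i)}-\tilde{\boldsymbol\pi}_{\mathcal N_i}),$$
$$\hat\omega_d(i)=\frac2{\tilde p_d(i)}-\frac{\hat p_d(i)}{\tilde p_d(i)^2},\qquad\iota_i=\frac{\mathbf 1\{i\in\mathcal M_n,\ \mathcal N_i\cap F=\emptyset\}}{(1-\eta)^{n(i,2K)}}.$$
The factor $\iota_i$ removes units that touch the pilot sample and reweights the rest. With $U_{di}=\iota_i\mathbf 1\{T_i=t_d\}(\Delta Y_i-\tilde\mu_d(i))$, the estimator has the doubly robust form
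$$\hat\tau=\frac1{m_n}\sum_{i\in\mathcal M_n}\sum_{d=0}^1(2d-1)\big\{\iota_i\tilde\mu_d(i)+\hat\omega_d(i)U_{di}\big\}.\tag{4}$$

## 5 Asymptotic theory

### 5.1 Limiting distribution

Let $\mathcal F$ be generated by $\boldsymbol X,\boldsymbol A,F_0$ and $(O_j)_{j\in F}$. Once the pilot is fixed, $\hat\omega_d$ is an affine function of $\boldsymbol D$. Let $W_d$ be its matrix, with zero rows where $\iota_i=0$. Put $\bar U_d=\mathbb E[U_d\mid\mathcal F]$, $Z=\boldsymbol D-\boldsymbol\pi$ and $b=W_1'\bar U_1-W_0'\bar U_0$. Define
$$\phi_i=\sum_d(2d-1)\frac{U_{di}-\bar U_{di}}{p_d(i)},\qquad\sigma_n^2=\frac1{m_n}\operatorname{Var}\Big(\sum_{i=1}^n(\phi_i+b_iZ_i)\ \Big|\ \mathcal F\Big),$$
with $\phi_i=0$ outside $\mathcal M_n$.

**Theorem 1.** *Suppose Assumptions 1–4 hold.*

*(a) If $\theta<\alpha$, then $\hat\tau-\tau=O_p(n^{-1/2})$. If also $\sigma_n\ge c$ whp for some $c>0$, then*
$$\sqrt{m_n}\,(\hat\tau-\tau)/\sigma_n\xrightarrow{d}\mathbf N(0,1).$$

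*(b) If $\theta<\alpha$ and $m_n^{-1}\sum_{i\in\mathcal M_n}(\tilde\mu_d(i)-\mu_d(i))^2=o_p(1)$ for both $d$, then*
$$\hat\tau-\tau=\frac1{m_n}\sum_{i\in\mathcal M_n}\sum_d(2d-1)\frac{\mathbf 1\{T_i=t_d\}(\Delta Y_i-\mu_d(i))}{p_d(i)}+o_p(n^{-1/2}).$$

*(c) If $\alpha\le\theta<1$, then $\hat\tau-\tau=O_p(n^{-\gamma+\delta})$ for every $\delta>0$.*

Part (a) asks nothing of the outcome learner. By part (b), a learner that is consistent at any rate makes $\hat\tau$ equivalent to the doubly robust estimator with known nuisance functions.

### 5.2 Variance Estimation

Let $\hat b=W_1'U_1-W_0'U_0$ and
$$\hat\phi_i=\sum_d(2d-1)\Big\{\iota_i\tilde\mu_d(i)+\frac{U_{di}}{\tilde p_d(i)}\Big\}-\iota_i\hat\tau,\qquad\hat\sigma=\Big(\frac1{m_n}\sum_in(i,2K)\hat\phi_i^2\Big)^{1/2}+\frac{\|\hat b\|}{2\sqrt{m_n}}.$$

**Theorem 2.** *Under Assumptions 1–4 with $\theta<\alpha$, $\hat\sigma=O_p(1)$ and $\hat\sigma\ge\sigma_n-o_p(1)$. If $\sigma_n\ge c>0$ whp, normal intervals with standard error $\hat\sigma/\sqrt{m_n}$ have length $O_p(n^{-1/2})$ and at least their nominal asymptotic coverage.*

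### 5.3 Lower bounds

Let types be independent and uniform, let $B_n\equiv\lambda$, and use the signals of Example 1. Fix an exposure mapping and a subpopulation with two properties:

* whp $\mathcal M_n$ contains every non-isolated unit;
* under fair-coin treatment, $t_0$ and $t_1$ have probability at least $2c_0$ for each $i\in\mathcal M_n$.

For $c_0\le1/16$, this covers $\tau^{DATT}(1)$ when $G_i$ indicates a treated neighbor. It also covers every contrast when $G_i$ indicates a treated majority of neighbors. Let $\mathcal P_n$ be the class of all such models that satisfy Assumptions 1–4.

Let $\mathcal P_n^{\rm loc}\subset\mathcal P_n$ add two restrictions. First, the outcome functions are anonymous. Second, for every $s$, deleting all links outside $\mathcal N(i,s)$ changes $D_i$ or a potential outcome of $i$ with conditional probability at most $3\exp\{-(s/2)^{3/2}\}$, other randomness being held fixed. This is a strong form of approximate neighborhood interference.

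**Theorem 3.** *Let $\alpha<\theta<1$.*

*(a) For every $\delta>0$ there is $\lambda_0$ such that, for every fixed $\lambda\ge\lambda_0$,*
$$\liminf_{n\to\infty}\ \inf_{\check\tau}\ \sup_{\mathcal P_n}\ \mathbb P\big(|\check\tau-\tau|\ge n^{-\gamma-\delta}\big)>0.$$

*(b) There are $\delta>0$ and $\lambda_0$ such that, for every fixed $\lambda\ge\lambda_0$,*
$$\liminf_{n\to\infty}\ \inf_{\check\tau}\ \sup_{\mathcal P_n^{\rm loc}}\ \mathbb P\big(|\check\tau-\tau|\ge n^{-1/2+\delta}\big)>0.$$

*The infima are over all estimators, including those that know $\theta$ and $\lambda$.*

Thus $\alpha$ is the supremum of the knowledge levels at which root-$n$ estimation is possible for every constant degree, with or without decay of influence. With one type and $\theta=1/2$, the best exponent at large degree is about $0.32$.

## 6 Conclusion

On sparse block-model networks, limited knowledge is enough to make parallel trends conditional on the whole network usable. The attainable exponent is $\min\{1/2,\gamma\}$, and it changes regime at a tree-counting constant.

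Several questions remain. We do not determine the exact exponent at a given small degree, or whether the root-$n$ rate holds at $\theta=\alpha$. Spatial networks, continuous covariates and information shared between units lie outside the model. The results are asymptotic, and we have not studied finite-sample performance.

## Appendix A: Proofs of Results

Constants $c,C>0$ do not depend on $n$. The notation $\tilde O$ hides powers of $\log n$. Note that $\tilde O(\eta^c)=o(1)$ and $1/\eta=n^{o(1)}$.

### Proof of Proposition 1

Add and subtract $Y_{i1}$ in the definition of $\tau$, and apply Assumption 3. ∎

### Proof of Proposition 2

**Lemma 1.** *Suppose Assumption 1 holds.*

*(i) For fixed $s$, each moment of $n(i,s)$ is bounded uniformly in $i$ and $n$, and the largest $s$-view has $o_p(\log n)$ links.*

*(ii) For some constant $\ell$, whp every connected subgraph with at most $2\log n$ links is a spanning tree plus fewer than $\ell$ links.*

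*Proof.* (i) By breadth-first exploration, the number of links in an $s$-view is dominated by the progeny in $s$ generations of a branching process with $\mathrm{Bin}(n,\lambda/n)$ offspring. At any $u>0$, its moment generating function is at most the $s$-th iterate, started at $1$, of $x\mapsto\exp\{\lambda(e^ux-1)\}$. The probability of more than $\delta\log n$ links is therefore at most $C_un^{-u\delta}$. Take $u=2/\delta$ and a union bound.

(ii) Consider trees on $v\le2\log n+1$ vertices with $\ell$ additional links. Their expected number is at most
$$\sum_v\binom nv v^{v-2}v^{2\ell}(\lambda/n)^{v-1+\ell}\le\sum_vn(e\lambda)^v(\lambda v^2/n)^\ell.$$
This tends to zero for a large constant $\ell$. ∎

*Part (a).* Condition on $\boldsymbol X$ and on the labeled $R$-view $J$ of $i$. The view is determined by the pairs that touch $\mathcal N(i,R-1)$. Let $\mathcal E$ be the other pairs with positive link probability. They remain independent, with their original laws. By Assumption 2(b),
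$$\pi_i=\mathbb E[f\mid A_{\mathcal E}],\qquad f=\mathbb P\big(D_i=1\mid \boldsymbol X,J,(S_{ie})_{e\in\mathcal E}\big)\in[0,1].$$

Let $\chi_e$ be $A_e$ standardized, and put $\chi_E=\prod_{e\in E}\chi_e$. These products form an orthonormal basis for functions of $A_{\mathcal E}$. With $m_e=\mathbb E[\chi_e\mid S_{ie}]$,
$$\mathbb E[\pi_i\chi_E]=\mathbb E\Big[f\prod_{e\in E}m_e\Big].$$
The products of the $m_e$ are orthogonal, and their squared norms are at most $\theta^{|E|}$. Bessel's inequality gives $\sum_E\theta^{-|E|}\mathbb E[\pi_i\chi_E]^2\le1$. Truncating $\pi_i$ at degree $k$ thus has mean squared error at most $\theta^{k+1}$.

Write the truncation as $\sum_{|E|\le k}c(i,J,E)\prod_{e\in E}A_e$. The view $J$ can be recovered from the rooted graph $J\cup E$. An isomorphism between two such typed graphs extends to a type-preserving permutation of all units, and that permutation leaves the model unchanged. So, given $\boldsymbol X$, the coefficient depends only on the pattern of $J\cup E$. The vector of truncations is therefore a combination of counts $C_H$ with at most $k$ further links, where $H$ may be disconnected.

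It remains to remove disconnected patterns. Let $H_0$ be the root component of $H$ and let $H_1$ be the rest. Multiply $C_{H_0}(i)$ by the number of copies of $H_1$ in $\boldsymbol A$, which does not depend on $i$. The product counts pairs of subgraphs, and we group the pairs by their union.

Vertex-disjoint pairs contribute $C_H(i)$. Every other union has fewer components and at most $k$ further links, and its multiplicity depends only on its pattern. Induction on the number of components gives $C_H\in V_k$.

*Part (b).* Fix $\delta'\in(0,1)$. By Lemma 1, whp every $k$-extension with $k\le\log n$ is a rooted tree with at most $k+\delta'\log n$ links, plus fewer than $\ell$ links. The number of patterns is at most
$$C(2\log n+1)^{2\ell}\sum_{h\le k+\delta'\log n}Q_h=\tilde O\big((e^{\delta'}/\alpha)^{k+\delta'\log n}\big).$$
For small $\delta'$ and large $n$, this is at most $n^\delta\alpha^{-k}$. ∎

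### Proof of Theorem 1

Lemma 1, Proposition 2 and Markov's inequality show that whp, for all $i$ and all $k\le\log n$,
$$n(i,4K)\le\log n,\qquad\dim V_k\le n^{o(1)}\alpha^{-k},\qquad\operatorname{dist}(\boldsymbol\pi,V_k)^2\le n\theta^k\log^2n.$$
We work on this event. Maximality of $k_0$ and $k_1$, together with $\alpha<1/e$, gives $\alpha^{-k_0}\ge n^{1/2-o(1)}$ and $\alpha^{-k_1}\ge n^{1-o(1)}$. Recall that $\theta=\alpha^{2\gamma}$, so $\theta<\alpha$ means $\gamma>1/2$.

The vector projected in the pilot step has independent entries, with means $\pi_j$ and variances at most $1/\eta$. Hence
$$\mathbb E\big[\|\tilde{\boldsymbol\pi}-\boldsymbol\pi\|^2\mid\boldsymbol X,\boldsymbol A\big]\le\operatorname{dist}(\boldsymbol\pi,V_{k_0})^2+\frac{\dim V_{k_0}}\eta\le n^{1-\gamma+o(1)}+\eta\sqrt n.\tag{5}$$

**Step 1: the weights.** Fix $d$ and omit it. Take $i$ with $\iota_i>0$ and $k(i)=k$. Let $\mathrm{res}^k=(I-P^k)(w^k\circ\boldsymbol\pi)$, whose norm is at most $\operatorname{dist}(\boldsymbol\pi,V_k)$. Since $w=1$ on $\mathcal N_i$, equation (3) gives
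$$\hat\pi^{(i)}-\boldsymbol\pi_{\mathcal N_i}=(I-P_{\mathcal N_i\mathcal N_i})^{-1}\big\{P_{\mathcal N_i\mathcal N_i^c}(w\circ Z)_{\mathcal N_i^c}-\mathrm{res}^k_{\mathcal N_i}\big\}.$$
Here $\|P_{\mathcal N_i\mathcal N_i}\|\le\eta\log n$. Put
$$a_i=-\tilde p(i)^{-2}(I-P_{\mathcal N_i\mathcal N_i})^{-1}\nabla p(i;\tilde{\boldsymbol\pi}),$$
extended by zero to $\mathbb R^n$. The first and second partial derivatives of $p(i;\cdot)$ are bounded by 2 on the unit cube. In particular $\|a_i\|^2\le Cn(i,K)$.

Taylor's theorem and the identity $2/\tilde p-p/\tilde p^2=1/p-(p-\tilde p)^2/(p\tilde p^2)$ yield
$$\hat\omega(i)=\frac1{p(i)}+\rho_i+(WZ)_i.\tag{6}$$
Row $i$ of $W$ is $w\circ Pa_i$ with the entries in $\mathcal N_i$ set to zero. The remainder is $\mathcal F$-measurable and satisfies
$$|\rho_i|\le C\Big(\sum_{j\in\mathcal N_i}|\tilde\pi_j-\pi_j|\Big)^2+|a_i'\,\mathrm{res}^k|.$$
At most $\eta\sqrt n\log n$ units with $\iota_i>0$ have no $k(i)$. For them (6) holds with a zero row and $|\rho_i|\le C$. Set $\rho_i=0$ where $\iota_i=0$.

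Let $n_k$ count the units with $\iota_i>0$ and $k(i)=k$. If $k<k_1$, the neighborhood of such a unit contains a row that was reweighted at level $k+1$. Thus
$$n_k\le\frac{\log n\,\dim V_{k+1}}\eta\le\min\{n\eta\log n,\ n^{o(1)}\alpha^{-k}\}\qquad(k<k_1).\tag{7}$$
For every $k\in[k_0,k_1]$, Cauchy–Schwarz now gives
$$\sum_{k(i)=k}|a_i'\,\mathrm{res}^k|=\tilde O\big(\sqrt{n_k}\,\|\mathrm{res}^k\|\big)\le n^{1/2+o(1)}\min\{n,\alpha^{-k}\}^{1/2}\alpha^{\gamma k}.$$
If $\gamma\le1/2$, this is at most $n^{1-\gamma+o(1)}$. If $\gamma>1/2$, it is at most $n^{1/2-(\gamma-1/2)/2+o(1)}$, because $k\ge k_0$. Together with (5),
$$\sum_i|\rho_i|=\begin{cases}o_p(\sqrt n),&\gamma>1/2,\\ O_p(n^{1-\gamma+\delta}),&\gamma\le1/2.\end{cases}\tag{8}$$

**Step 2: the matrix $W$.** Row $i$ has squared norm at most $a_i'Pa_i=\tilde O(\eta)$. Hence
$$\|W\|_F^2=\tilde O(n\eta).\tag{9}$$
Let $y$ have bounded entries, and put $v_k=\sum_{k(i)=k}y_ia_i$. Then
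$$W'y=\sum_kw^k\circ P^kv_k-\sum_iy_i\,\mathbf 1_{\mathcal N_i}\circ P^{k(i)}a_i.$$
Any vectors $f_i$ supported on $\mathcal N_i$ satisfy $\|\sum_if_i\|^2\le\sum_in(i,2K)\|f_i\|^2$. So the last sum has norm $\tilde O(\eta\sqrt n)$. By (7), $\|v_k\|=\tilde O(\sqrt{n\eta})$ for $k<k_1$. Also $|(P^kv)_j|\le\sqrt\eta\|v\|$. Therefore
$$\|W'y\|\le C\Big(\sum_in(i,2K)^2y_i^2\Big)^{1/2}+\tilde O(\sqrt{n\eta}),\qquad\|W'y\|_\infty=\tilde O(\sqrt{n\eta}).\tag{10}$$
By Lemma 1(i), $\|b\|^2=O_p(n)$ and $\|b\|_\infty=\tilde O(\sqrt{n\eta})$.

**Step 3: expansion.** We have $\bar U_{di}=\iota_ip_d(i)(\mu_d(i)-\tilde\mu_d(i))$. Substituting (6) in (4) gives
$$m_n(\hat\tau-\tau)=\sum_i(\phi_i+b_iZ_i)+\sum_{i\in\mathcal M_n}(\iota_i-1)\tau_i+\sum_d(2d-1)\big\{\rho_d'U_d+(U_d-\bar U_d)'W_dZ\big\}.\tag{11}$$
Given $(\boldsymbol X,\boldsymbol A)$, the $\iota_i$ on $\mathcal M_n$ have mean one and variance $\tilde O(\eta)$. They are independent beyond distance $4K$. So the second sum is $o_p(\sqrt n)$.

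For the quadratic term, condition on $\mathcal F$ and put $U^\circ=U_d-\bar U_d$. The variable $U_i^\circ$ is bounded, centered and a function of $(O_j)_{j\in\mathcal N_i}$. The entry $W_{ij}$ vanishes for $j\in\mathcal N_i\cup F$. Among the remaining index pairs, $\mathbb E[U_i^\circ Z_jU_{i'}^\circ Z_{j'}\mid\mathcal F]$ can be nonzero only if

* $j=j'$ and $\mathcal N_i\cap\mathcal N_{i'}\ne\emptyset$, or
* $j\in\mathcal N_{i'}$ and $j'\in\mathcal N_i$.

Each $(i,j)$ has at most $2\log^2n$ such partners. By (9), the conditional second moment of the quadratic term is $\tilde O(n\eta)=o(n)$.

The first sum in (11) has conditional variance at most $C\sum_in(i,2K)+2\|b\|^2=O_p(n)$. With (8), this proves part (c) and the rate in part (a).

**Step 4: normality.** We use Ross (2011, Theorem 3.6). Let centered variables $\xi_i$ have a dependency graph with neighborhoods of size at most $L$, and let their sum have variance $v$. The standardized sum is within Wasserstein distance
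$$CL^2v^{-3/2}\sum_i\mathbb E|\xi_i|^3+CL^{3/2}v^{-1}\Big(\sum_i\mathbb E\xi_i^4\Big)^{1/2}$$
of $\mathbf N(0,1)$. Apply this given $\mathcal F$ to $\xi_i=\phi_i+b_iZ_i$. Here $L\le\log n$, $v\ge cn$ and $|\xi_i|\le C+|b_i|$. By Step 2, the bound tends to zero in probability. This completes part (a).

**Step 5: part (b).** Consistency, boundedness, Lemma 1(i) and Cauchy–Schwarz give
$$\sum_{i\in\mathcal M_n}n(i,2K)^2(\tilde\mu_d(i)-\mu_d(i))^2=o_p(n).$$
By (10), $b'Z=o_p(\sqrt n)$. Let $\phi_i^*$ be the $i$-th summand in part (b). Then
$$\phi_i-\phi_i^*=(\iota_i-1)\phi_i^*+\iota_i\sum_d(2d-1)\Big(\frac{\mathbf 1\{T_i=t_d\}}{p_d(i)}-1\Big)(\mu_d(i)-\tilde\mu_d(i)).$$
The first terms are centered given $(\boldsymbol X,\boldsymbol A,F_0)$, and the second terms are centered given $\mathcal F$. By local dependence, both sums have conditional variance $o_p(n)$. ∎

### Proof of Theorem 2

Let $\check\phi_i=\phi_i+\iota_i(\tau_i-\tau)$. By (5) and Theorem 1,
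$$\sum_in(i,2K)(\hat\phi_i-\check\phi_i)^2=\tilde O\big(\|\tilde{\boldsymbol\pi}-\boldsymbol\pi\|^2+n(\hat\tau-\tau)^2\big)=o_p(n).$$
Given $\mathcal F$, the sum $\sum_in(i,2K)\check\phi_i^2$ has variance $\tilde O(n)$. Its mean is $O_p(n)$ and is at least
$$\sum_in(i,2K)\operatorname{Var}(\phi_i\mid\mathcal F)\ge\operatorname{Var}\Big(\sum_i\phi_i\ \Big|\ \mathcal F\Big).$$
By local dependence and (9), $\mathbb E[\|\hat b-b\|^2\mid\mathcal F]=\tilde O(n\eta)$. Finally, $\operatorname{Var}(b'Z\mid\mathcal F)\le\|b\|^2/4=O_p(n)$. The triangle inequality for standard deviations gives $\hat\sigma\ge\sigma_n-o_p(1)$. Coverage follows from Theorem 1(a). ∎

### Proof of Theorem 3

We construct slightly more than $n$ network features that survive limited knowledge. We then show that they move the propensity scores of many units almost independently.

Let $\mathsf P_\lambda$ be the law of the Galton–Watson tree with Poisson$(\lambda)$ offspring and independent uniform types. The subtrees rooted at the children of the root are its *branches*. They form a Poisson process with intensity $\lambda\mathsf P_\lambda$. Its multiple integrals are
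$$I_m(f_1\otimes\cdots\otimes f_m)=\sum_{J\subset\{1,\dots,m\}}\ \prod_{j\notin J}(-\lambda\,\mathbb Ef_j)\sum_{(\mathsf t_j)_{j\in J}}\prod_{j\in J}f_j(\mathsf t_j),\tag{12}$$
where the inner sum is over branches at distinct children. The definition extends linearly.

We use the moment formula of Last and Penrose (2017, Theorem 12.7). It expresses $\mathbb E\prod_lI_{m_l}(f_l)$ as a sum over partitions of all the arguments. Blocks have size at least two and contain at most one argument of each $f_l$. A partition contributes $\lambda^{\#\text{blocks}}\,\mathbb E\prod_lf_l$, where each block receives its own independent $\mathsf P_\lambda$-tree. The required integrability holds because our functions have all moments.

Let $H$ be a finite typed rooted tree with root type $x$ and branches $H_1,\dots,H_m$. Define recursively
$$\psi_H^\lambda=\sqrt q\,\mathbf 1\{\text{root type}=x\}\,\frac{I_m(\psi_{H_1}^\lambda\otimes\cdots\otimes\psi_{H_m}^\lambda)}{\sqrt{\lambda^m\operatorname{sym}(H)}}.$$
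Here $\operatorname{sym}(H)$ is the product of the factorials of the branch multiplicities. Write $|H|$ for the number of links.

**Lemma 2.**

*(i) The $\psi^\lambda_H$ are orthonormal under $\mathsf P_\lambda$, and they have mean zero when $|H|\ge1$.*

*(ii) Keep each link of $\mathsf t$ independently with probability $\theta$, and let $\mathsf t'$ be the root component. Then $\mathbb E[\psi_H^{\theta\lambda}(\mathsf t')\mid\mathsf t]=\theta^{|H|/2}\psi_H^\lambda(\mathsf t)$.*

*(iii) Let $p$ be even, $\Delta\ge1$, $\kappa=q\sqrt{\Delta+1}\,(p\Delta)^\Delta$ and $\lambda\ge\kappa^{2p}$. Let $f$ be a finite combination of the $\psi^\lambda_H$ over trees with at most $\Delta$ children per vertex. Then $\|f\|_p\le\kappa\|f\|_2$.*

*Proof.* Each part is an induction on height.

(i) For two integrals, the moment formula counts the bijections that match isomorphic branches. For one integral with $m\ge1$, it gives zero.

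(ii) Apply (12) at intensity $\theta\lambda$ to $\mathsf t'$ and take the conditional mean. Each index $j$, whether in $J$ or not, contributes a factor $\theta^{1+|H_j|/2}$. The normalization contributes $\theta^{-m/2}$. The product is $\theta^{|H|/2}$.

(iii) Write
$$f=\sum_{x}\sum_{m\le\Delta}\sqrt q\,\mathbf 1\{\text{root type}=x\}\lambda^{-m/2}I_m(f_{x,m}),$$
with symmetric kernels built from the span at the previous height. Then $\|f\|_2^2=\sum m!\|f_{x,m}\|_2^2$.

Expand $\mathbb E(\lambda^{-m/2}I_m(f_{x,m}))^p$ over partitions. For one partition, take absolute values and integrate one block variable at a time, using Hölder's inequality with exponent $|B|$ for block $B$.

At each stage, a factor is the $L^2$ norm of $f_{x,m}$ over the variables already integrated. As a function of the current variable, it is the Euclidean norm of a vector of functions in the previous span. By Minkowski's inequality and induction, its $L^{|B|}$ norm is at most $\kappa$ times its $L^2$ norm. There is no loss when $|B|=2$.

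A block of size two therefore costs 1. A larger block costs $\lambda^{1-|B|/2}\kappa^{|B|}\le\lambda^{-1/2}\kappa^p\le1$. There are at most $(p\Delta)^{p\Delta}$ partitions, so
$$\|\lambda^{-m/2}I_m(f_{x,m})\|_p\le(p\Delta)^\Delta\|f_{x,m}\|_2.$$
Sum over $x$ and $m$, and use Cauchy–Schwarz. ∎

**Step 1: features.** Fix $\beta>0$ with $\gamma+3\beta<1/2$. For part (a), also require $3\beta<\delta$. Fix an even $p>6/\beta$, and let $N=\lceil n^{1+\beta}\rceil$.

Choose $h\ge2$ with $(Q_h/2)^{1/(h+2)}\ge\alpha^{-(1+\beta)/(1+3\beta/2)}$. Let $M$ be the least integer with $(Q_h/2)^M\ge N$. Take a fixed typed tree with at most two children per vertex and with $M$ leaves, all at depth $\lceil\log_2M\rceil$. It can be chosen with $2M+O(\log M)$ links, and it has at most $2^M$ automorphisms.

Replace each leaf by an arbitrary typed tree with $h$ links. This gives at least $(Q_h/2)^M$ non-isomorphic trees. Keep $N$ of them, and call the family $\mathcal H$. They have height $O(\log\log n)$, at most $h$ children per vertex, and a common number $k$ of links. For large $n$,
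$$k\le(1+2\beta)\frac{\log n}{\log(1/\alpha)},\qquad\text{so}\qquad\theta^{k/2}\ge n^{-\gamma-\beta}.\tag{13}$$
Take $\lambda_0=\kappa^{2p}/\theta$, with $\Delta=h$ in Lemma 2.

Put $r=\lfloor\sqrt{\log n}\rfloor$. For a tree whose root has branches $\mathsf t_1,\dots,\mathsf t_r$, define
$$x^\lambda(\mathsf t)=(Nr)^{-1/2}\sum_{j=1}^r\big(\psi_H^\lambda(\mathsf t_j)\big)_{H\in\mathcal H}\in\mathbb R^N.$$
Let $\mathsf P^r_\lambda$ be $\mathsf P_\lambda$ conditioned on root degree $r$ and cut at height $r$. Under it, Lemma 2 and the Marcinkiewicz–Zygmund and Minkowski inequalities give
$$\mathbb E\,x^\lambda(x^\lambda)'=I/N,\qquad\|\langle x^\lambda,v\rangle\|_p\le C\|v\|/\sqrt N,\qquad\mathbb E\|x^\lambda\|^p\le C.\tag{14}$$
The same holds with $\theta\lambda$ in place of $\lambda$.

Call a unit of degree $r$ a *hub*. A hub is *regular* if its $r$-view is a tree with at most $n^{1/3}$ vertices. Set $x_i=x^\lambda(r\text{-view of }i)$ for regular hubs and $x_i=0$ otherwise. Let $\Gamma_{ij}=\langle x_i,x_j\rangle$, and let $\Gamma^\circ$ be the off-diagonal part of $\Gamma$.

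Let $\mathsf t$ be a typed tree of height at most $r$ with $v\le n^{1/3}$ vertices, $v_0$ of them at depth less than $r$. Counting its embeddings gives, uniformly in $\mathsf t$,
$$\mathbb P(r\text{-view}\cong\mathsf t)=(1+o(1))\frac{\lambda^{v-1}e^{-\lambda v_0}}{q^v|\operatorname{Aut}\mathsf t|}.\tag{15}$$
The fraction is the probability of $\mathsf t$ under $\mathsf P_\lambda$ cut at height $r$. For two vertex-disjoint views, the same count gives the product of the two fractions. In particular $\mathbb E\|x_i\|^p\le C$.

A given unit is an irregular hub with probability at most $n^{-1+o(1)}$. Indeed, a cycle in its view has probability at most $4r^2\lambda^{2r+1}/n$. A view with more than $n^{1/3}$ vertices requires some degree above $\log n$, which has probability smaller than any power of $n$.

**Lemma 3.** *There is a set $\mathcal I$ of regular hubs, with membership determined anonymously by the network on $\mathcal N(i,2r+1)$, such that:*

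*(i) $|\mathcal I|\ge n^{1-o(1)}$ with probability at least $c$, and $\|x_i\|^2\ge1/2$ on $\mathcal I$;*

*(ii) $\|\Gamma^\circ_{\mathcal I\mathcal I}\|=o_p(1)$;*

*(iii) whp $\Gamma\succeq\frac14\operatorname{diag}(\mathbf 1_{\mathcal I})$.*

*Proof.* Call a tree in the support of $\mathsf P_\lambda^r$ *good* if it has at most $n^{1/3}$ vertices, no non-root vertex of degree $r$, and $\|x^\lambda\|^2\ge1/2$. By (14) and the Paley–Zygmund inequality, the last property has probability at least $c$. The other two hold whp, because the expected size is at most $1+r^2\lambda^r$ and $\lambda^{2r}r^2/(r-1)!\to0$.

Call a good tree *admissible* if the good trees with the same $(v,v_0)$ have total probability at least $1/n$. This discards probability at most $n^{-1/3}$. Let $\mathcal I$ consist of the hubs that have an admissible view and no other hub within distance $2r$.

(i) Given that $i$ is a hub, counting paths bounds the probability of another hub within distance $2r$ by $2r^2\lambda^{3r}/(r-2)!\to0$. With (15), this gives $\mathbb E|\mathcal I|\ge c\,\mathbb E\#\{\text{hubs}\}=n^{1-o(1)}$. Two degrees depend on only one common pair, so $\mathbb E\#\{\text{hubs}\}^2\le C(\mathbb E\#\{\text{hubs}\})^2$. Apply Paley–Zygmund.

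(ii) For $i\in\mathcal I$, replace its view by another admissible labeled typed tree. Keep the root, the set of vertices at depth less than $r$, and the set at depth $r$. This preserves the set of hubs, every other hub's view, and the set $\mathcal I$. It also preserves the probability of the configuration, since the number of links is unchanged.

Condition on the class of configurations reachable by these replacements. The views of the units in $\mathcal I$ are then independent and uniform over their labeled possibilities, while the other $x_j$ are fixed. An unlabeled tree receives weight proportional to $1/|\operatorname{Aut}\mathsf t|$. So each view has law $\mathsf P_\lambda^r$ conditioned on an event of probability at least $1/n$. By (14), conditionally,
$$\|\langle x_i,v\rangle\|_p\le\bar\sigma\|v\|,\qquad\bar\sigma=Cn^{1/p}/\sqrt N.\tag{16}$$

Tropp (2016, Section 5) shows that independent positive semidefinite $d\times d$ matrices $\Xi_i$ satisfy
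$$\mathbb E\Big\|\sum_i\Xi_i\Big\|\le2\Big\|\sum_i\mathbb E\Xi_i\Big\|+C\log(2d)\,\mathbb E\max_i\|\Xi_i\|.$$
For $J\subset\mathcal I$, let $\mathsf X_J$ have columns $x_i$, $i\in J$. For a fixed matrix $B$ with at most $N$ rows, (16) and Minkowski's inequality then give
$$\mathbb E\|B\mathsf X_J\|^2\le2n\bar\sigma^2\|B\|^2+\tilde O(n^{2/p})\,\bar\sigma^2\|B\|_F^2.$$
Use this first with $B=I$. Then use it with $B=\mathsf X_{\mathcal I\setminus J}'$, for which $\mathbb E\|B\|_F^2\le nN\bar\sigma^2$. We obtain
$$\mathbb E\|\mathsf X_{\mathcal I\setminus J}'\mathsf X_J\|^2=\tilde O(n^{1+2/p}N\bar\sigma^4)=\tilde O(n^{6/p-\beta})\to0.$$
The matrix $\Gamma^\circ_{\mathcal I\mathcal I}$ is four times the average of its $(\mathcal I\setminus J,J)$ blocks over a uniformly random $J$. This proves (ii).

(iii) Let $\Pi$ project on the span of $\{x_j:j\notin\mathcal I\}$. It is fixed under our conditioning and has rank at most $n$. By (16), $\mathbb E\max_{i\in\mathcal I}\|\Pi x_i\|^2\le n^{1+2/p}\bar\sigma^2\to0$.

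The vectors $(I-\Pi)x_i$ also satisfy (16), so the proof of (ii) applies to them. Their Gram matrix is thus at least $I/4$ whp. For any $v\in\mathbb R^n$,
$$v'\Gamma v\ge\Big\|\sum_{i\in\mathcal I}v_i(I-\Pi)x_i\Big\|^2\ge\frac14\sum_{i\in\mathcal I}v_i^2.\qquad∎$$

**Step 2: the treatment rule.** Unit $i$ forms the graph of its own links and the links it has heard of. Suppose that $i$ is a hub and that its $r$-view in this graph is a tree with at most $n^{1/3}$ vertices. It then sets $y_i$ equal to $x^{\theta\lambda}$ of that view. Otherwise it sets $y_i=0$.

The count behind (15), with link probability $\theta\lambda/n$ away from the root, gives $\mathbb E\|y_i\|^p\le C$. For a regular hub, Lemma 2(ii) gives $\mathbb E[y_i\mid\boldsymbol X,\boldsymbol A]=\theta^{k/2}x_i$.

Let $\varrho=\exp\{-(\log n)^{3/4}\}$, and let $[\cdot]$ clip to $[-\varrho,\varrho]$. Draw $\xi\sim\mathbf N(0,I_N)$ as a prior, independently of the network. For $0<a\le n^{-\beta}\theta^{k/2}$ and uniform $\nu_i$, use the anonymous rule
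$$D_i=\mathbf 1\{\nu_i\le\tfrac12+[L_i]\},\qquad L_i=a\theta^{-k/2}\langle\xi,y_i\rangle.$$
Overlap holds for every $\xi$ and large $n$, because $(1-2\varrho)^{\log n}\to1$.

Put $\zeta_i=\langle\xi,x_i\rangle$ and $\pi_i^\circ=\frac12+[a\zeta_i]$. Given the network, $\zeta\sim\mathbf N(0,\Gamma)$. Since $\|L_i\|_p\le Cn^{-\beta}$, Markov's and Hölder's inequalities give
$$\begin{aligned}\sum_i\mathbb E|\pi_i-\pi_i^\circ|&\le\sum_i\mathbb E\Big[|L_i|\big(\mathbf 1\{|L_i|>\varrho\}+\mathbf 1\{i\text{ an irregular hub}\}\big)\Big]\\&\le n^{1-\beta p+o(1)}+n^{1/p-\beta+o(1)}\to0.\end{aligned}$$
We may therefore generate treatments from $\boldsymbol\pi^\circ$, at a total variation cost of $o(1)$.

In both parts, all outcomes are zero except $Y_{i2}(t_1)\in\{-1,1\}$. It is generated from an independent uniform $\varepsilon_i$ and has mean $\mu_1(i)$, with $\mu_1(i)=0$ outside $\mathcal I$. Assumption 3 then holds. We define two priors, indexed by $\pm$.

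**Step 3: the priors for part (a).** Take $a=n^{-\gamma-2\beta}$, which (13) allows. By Lemma 3(iii), whp we can write $\zeta=\zeta'+u/2$. Here the $u_i$, $i\in\mathcal I$, are independent standard normal variables, $u_i=0$ elsewhere, and $\zeta'$ is a centered Gaussian vector independent of $u$, all given the network.

Realize $u$ as a function of $(\boldsymbol X,\boldsymbol A,\xi)$ and one more independent prior variable. Set
$$\mu_1(i)=\pm\frac{\operatorname{sign}(u_i)}{4\pi_i^\circ},\qquad i\in\mathcal I.$$
Where the bound in Lemma 3(iii) fails, set $\mu_1=0$.

Given $(\boldsymbol X,\boldsymbol A,\zeta')$, the pairs $(D_i,D_iY_{i2}(t_1))$ are independent, and they determine the data. For $i\in\mathcal I$ and $y\in\{-1,1\}$,
$$\mathbb P(D_i=1,\ Y_{i2}(t_1)=y)=\tfrac12\mathbb E\pi_i^\circ\pm\tfrac y8\,\mathbb E\operatorname{sign}(u_i)=\tfrac12\mathbb E\pi_i^\circ.$$
The two priors thus give the same law for the data.

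Whp $a(1+\max_i|\zeta_i'|)\le\varrho$, since $\max_i|\zeta_i'|=O_p(n^{1/p})$. The probability $\pi_i^\circ$ is nondecreasing in $u_i$, and it then has slope $a/2$ on $[-2,2]$. Pairing $u_i$ with $-u_i$ gives
$$\mathbb E[\operatorname{sign}(u_i)/\pi_i^\circ\mid\boldsymbol X,\boldsymbol A,\zeta']\le-ca.$$
The sum of these variables over $\mathcal I$ has conditional variance $O(|\mathcal I|)$. On the event in Lemma 3(i), $a^2|\mathcal I|\to\infty$. So on that event, outside a set of vanishing probability,
$$\mp\tau\ge ca|\mathcal I|/n\ge n^{-\gamma-\delta}.\tag{17}$$

**Step 4: the priors for part (b).** Take $a=n^{-1/2+\beta/4}$, which (13) also allows. Set
$$\mu_1(i)=\pm\varrho\operatorname{sign}\big(\zeta_i-2a\|x_i\|^2\big),\qquad i\in\mathcal I.$$
Treatment and potential outcomes are now anonymous and depend only on the network within distance $2r+1$. Deleting links changes them with probability at most $3\varrho$. Since $\varrho\le\exp\{-(s/2)^{3/2}\}$ for $s\le2r$, every such model lies in $\mathcal P_n^{\rm loc}$.

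By (14) and the two-view form of (15), pairs with disjoint views contribute $O_p(n^2/N)$ to $\|\Gamma\|_F^2$. Whp there are only $n^{1+o(1)}$ other pairs, and $\max_i\|x_i\|=O_p(n^{1/p})$. Thus
$$\sum_{i\in\mathcal I}\sum_{j\ne i}\Gamma_{ij}^2=O_p(n^{1-\beta}),\qquad\|\Gamma\|_F=O_p(n^{1/2+\beta/2}).\tag{18}$$

Put $s_i=2D_i-1$. We compare the law of $(\xi,s)$ given the network with a law $\mathbb P^*$. Under $\mathbb P^*$, the $s_i$ are independent fair signs and $\xi\mid s\sim\mathbf N(2a\sum_js_jx_j,I)$. Whp no $a\zeta_i$ is clipped, and then the log likelihood ratio is
$$\sum_i\log(1+2as_i\zeta_i)-2as'\zeta+2a^2s'\Gamma s=2a^2\big(s'\Gamma s-\|\zeta\|^2\big)+O\Big(a^3\sum_i|\zeta_i|^3\Big).$$

Under the original law, $\|\zeta\|^2=\operatorname{tr}\Gamma+O_p(\|\Gamma\|_F)$. Given $\xi$, the $s_i$ are independent, and their mean vector has squared norm at most $4a^2\|\zeta\|^2=O_p(n^{\beta/2})$. Hence $s'\Gamma s=\operatorname{tr}\Gamma+O_p(n^{\beta/2}\|\Gamma\|_F)$. By (18) and $\beta<1/6$, the log ratio is $O_p(n^{-1/2+3\beta/2})=o_p(1)$. The two laws are therefore $o(1)$ apart in total variation.

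Under $\mathbb P^*$, given the network and $s$, the observed outcomes depend on $\xi$ only through
$$\big(\zeta_i-2as_i\|x_i\|^2\big)_{i\in\mathcal I}\sim\mathbf N\big(2a(\Gamma^\circ s)_{\mathcal I},\ \Gamma_{\mathcal I\mathcal I}\big).$$
Negating this vector exchanges the two priors. By Lemma 3(iii) and (18), negation changes its law in total variation by at most $Ca\|(\Gamma^\circ s)_{\mathcal I}\|=O_p(n^{-\beta/4})$. So the two laws of the data are $o(1)$ apart.

Return to the prior $\xi\sim\mathbf N(0,I)$. Given the network, each $\operatorname{sign}(\zeta_i-2a\|x_i\|^2)$ has mean at most $-ca$. Let $\Sigma$ be the correlation matrix of $\zeta_{\mathcal I}$. By Lemma 3, $\|\Sigma\|\le2$ whp. Entrywise powers of $\Sigma$ have no larger norm, by Schur's inequality. A Hermite expansion then bounds the variance of the sum of the signs by $2|\mathcal I|$.

Again $a^2|\mathcal I|\to\infty$ on the event in Lemma 3(i). On that event, outside a set of vanishing probability,
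$$\mp\tau\ge c\varrho a|\mathcal I|/n\ge n^{-1/2+\beta/5}.\tag{19}$$

**Step 5: conclusion.** Let $\mathcal A$ be the event in Lemma 3(i), and let $\Delta_n$ be the final bound in (17) or (19). Write $\mathbb P_\pm$ for the laws under the two priors. For any estimator $\check\tau$,
$$\mathbb P_+(|\check\tau-\tau|\ge\Delta_n)+\mathbb P_-(|\check\tau-\tau|\ge\Delta_n)\ge\mathbb P_+(\mathcal A,\check\tau\ge0)+\mathbb P_-(\mathcal A,\check\tau<0)-o(1).$$
The two laws of the data differ by $o(1)$, so the right side is at least $\mathbb P(\mathcal A)-o(1)\ge c-o(1)$. The supremum over models is at least either prior average. This proves both parts. ∎

## Appendix B: Results for Spillover Effects

The spillover effect on the treated is
$$\tau^{SATT}(g;0)=\frac1{m_n}\sum_{i\in\mathcal M_n}\mathbb E\big[Y_{i2}(0,g)-Y_{i2}(0,0)\mid T_i=(1,g),\boldsymbol X,\boldsymbol A\big].$$
Suppose that overlap holds for $(1,g)$, $(0,g)$ and $(0,0)$. In addition to Assumption 3, suppose that $\mathbb E[Y_{i2}(0,0)-Y_{i1}\mid T_i=t,\boldsymbol X,\boldsymbol A]$ is the same at $t=(1,g)$ and $t=(0,0)$. Then Proposition 1 holds for $\tau^{SATT}(g;0)$ with $(t_1,t_0)=((0,g),(0,0))$. It holds for the total effect $\tau^{DATT}(g)+\tau^{SATT}(g;0)$ with $(t_1,t_0)=((1,g),(0,0))$.

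The proofs of Theorems 1 and 2 use only that $t_1$ and $t_0$ are distinct exposures with overlap. The proof of Theorem 3 also uses that $t_1$ has own treatment equal to one. When it is zero, replace $D_i$ by $1-D_i$ in the construction. All three theorems therefore hold for these effects when $g\ne0$, with the fair-coin condition of Section 5.3 imposed on all three exposures.
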